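# Existence of Partially Quadratic Lyapunov Functions That Certify Global Exponential Stability Without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many state variables must enter a Lyapunov Function (LF) non-quadratically in order to certify global exponential stability. We consider Ordinary Differential Equations (ODEs) $\dot x=Ax+g(x)$, where $A$ is a normal matrix with no eigenvalue in the open right half plane and $g$ is globally $L$-Lipschitz. Suppose the ODE is globally exponentially stable, with $L_2$ gain $\gamma$ from additive disturbances to the state. We show that it has a locally Lipschitz global LF that is quadratic in all modes of $A$ with decay rate at least $5L\sqrt{\max\{100,\log(L\gamma)\}}$. This threshold does not depend on the dimension, and no spectral gap or invariant manifold is needed. The order $\sqrt{\log\gamma}$ is optimal, even over all linear coordinates, when $A$ is symmetric and its slowest decay rate and its spectral gaps are small compared with $L$. On any ball on which the vector field is polynomial, the LF can be chosen to be a polynomial with Sum-of-Squares (SOS) certificates.

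## I. Introduction

Large ODE models, such as discretized reaction-diffusion equations, often have a few slow modes and many strongly damped ones. Their stability can be certified by using SOS programming to find a polynomial LF, but a general polynomial in all the states has too many coefficients. It is therefore important to know which states really need a non-quadratic description.

Jones and Peet [1] studied this question near an equilibrium by means of *partially quadratic* LFs,
$$V(u,v)=J(u)+v^\top H(u)+v^\top Pv,\qquad u\in\mathbb R^k,\quad v\in\mathbb R^{n-k}.\tag{1}$$
Under a condition on the dynamics on the center manifold, they showed that $k$ can be taken to be the number of imaginary eigenvalues of the linearization. They asked when the approach extends to global stability, and when such LFs can be chosen to be SOS.

We consider the following problem: given a globally exponentially stable ODE, how small can $k$ be in a *global* LF of the form (1)? The global counterpart of a center manifold is an inertial manifold. For $\dot x=Ax+g(x)$, with $A$ symmetric and $g$ $L$-Lipschitz, a low dimensional inertial manifold is guaranteed by a spectral gap larger than $2L$, and may fail to exist without one [5], [6]. Hence the argument of [1] does not carry over.

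Our main result is that no invariant manifold is needed. Let $A$ be normal with spectrum in the closed left half plane, let $g$ be globally $L$-Lipschitz, and let $\gamma$ be the $L_2$ gain of the stable ODE.

- One can take $k$ to be the number of eigenvalues of $A$ with real part greater than $-5L\sqrt{\max\{100,\log(L\gamma)\}}$ (Thm. 2).
- For symmetric $A$ whose slowest decay rate and spectral gaps are small compared with $L$, this is optimal up to a constant factor in the threshold and an additive $4$ in $k$. The lower bound allows all linear coordinates and arbitrary functions $J,H$ (Thm. 3 and Cor. 2).
- If the vector field is polynomial on a ball, the same $k$ suffices for a polynomial LF with SOS certificates on that ball (Thm. 4).

For example, let $A=-\operatorname{diag}(1,\dots,n)$ and fix a sufficiently large $L$. For large $n$ and $\gamma$, the worst-case number of non-quadratic variables is then of order $\min\{n,\sqrt{\log\gamma}\}$.

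Converse polynomial and SOS theorems without the structure (1) are given in [11], [12]. In fluid mechanics, LFs that depend on finitely many modes and on the energy of the remaining ones are used in [2]–[4]. An example in Sec. IV shows that such functions, when built on the slowest modes, can need $k$ of order $\gamma$.

The closest work in technique concerns approximate inertial manifolds, which are graphs lying exponentially close to an attractor [7], [8]. In [8] they are obtained from a log-convexity estimate and a Lipschitz extension. It is noted in [6] that this estimate improves to a square root of a logarithm for Lipschitz nonlinearities. Our Lemma 2 is a version of this idea that allows disturbances. However, closeness to an attractor does not make the distance to a graph decrease along solutions. The new step is to move the graph by the flow and average it. The invariance defect of the averaged graph can then be paid for by a storage function of $u$ alone (Thm. 1). Our lower bound borrows from [6] the transfer of a solution between neighboring modes under a planar clock. Here this must be done inside a globally stable ODE, and for all directions at once.

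## II. Notation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $B_R=\{x:|x|\le R\}$. A *path* is a locally Lipschitz function of time. Relations involving time derivatives are understood almost everywhere. A *history* is a path on $(-\infty,0]$ that vanishes for all sufficiently negative times. For functions on $(-\infty,0]$ we set $\|x\|^2=\int_{-\infty}^0|x(t)|^2dt$.

We write $W\in\mathcal Q$ if $W\ge0$, $W(0)=0$ and, for some constant $C$,
$$|W(u)-W(u')|\le C(|u|+|u'|)\,|u-u'|.$$
We fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. The letters $c,C$ denote positive constants that may change from line to line.

## III. ODEs, Gains and Lyapunov Functions

Consider the ODE
$$\dot x=f(x)=Ax+g(x),\qquad x\in\mathbb R^n.\tag{2}$$
The following assumption is in force throughout.

**Assumption 1.** The matrix $A$ is normal and has no eigenvalue with positive real part. The map $g$ is $L$-Lipschitz on $\mathbb R^n$, where $L>0$, and $g(0)=0$.

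The solution map $\phi_t$ of (2) is then a bi-Lipschitz homeomorphism for every $t$.

*a) Stability and gain.* The *residual* of a path $x$ is $d=\dot x-f(x)$.

**Definition 1.** The ODE (2) is *globally exponentially stable* if $|\phi_t(x)|\le Ce^{-ct}|x|$ for all $x$ and $t\ge0$. A *halving time* is a number $T>0$ with $|\phi_T(x)|\le|x|/2$ for all $x$. The *gain* is the smallest $\gamma\in(0,\infty]$ such that $\|x\|\le\gamma\|d\|$ for every history $x$ with residual $d$.

**Lemma 1.** If $T$ is a halving time then $\log(L\gamma)\le2LT$. In particular, global exponential stability implies $\gamma<\infty$.

*Proof.* Since $x^\top Ax\le0$, Grönwall's inequality gives, for every history,
$$|x(t)|\le\tfrac12|x(t-T)|+e^{LT}\int_{t-T}^t|d(s)|\,ds.$$
Hence $\|x\|\le\frac12\|x\|+Te^{LT}\|d\|$, and so $L\gamma\le2LTe^{LT}\le e^{2LT}$. ∎

*b) Lyapunov functions.* We prove existence for a strong notion of LF and non-existence for a weak one.

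**Definition 2.** A *weak LF* is a function $V:\mathbb R^n\to\mathbb R$ that vanishes at $0$, is positive elsewhere, and is nonincreasing along all solutions. An *exponential LF* is a locally Lipschitz function such that, along all solutions,
$$c|x|^2\le V(x)\le C|x|^2,\qquad \tfrac{d}{dt}V(x)\le-c|x|^2.\tag{3}$$
A function is *$k$-partially quadratic* if it has the form (1) after an invertible linear change of coordinates, with $P$ a constant matrix and $J,H$ arbitrary functions.

An exponential LF is a weak LF, and it certifies global exponential stability.

*c) Slow and fast coordinates.* Write $A=K-S$, with $K$ skew-symmetric and $S$ symmetric. By Assumption 1, $KS=SK$ and $S$ has eigenvalues $0\le\lambda_1\le\dots\le\lambda_n$, which are the decay rates of $A$. Let
$$N(\lambda)=\#\{j:\lambda_j<\lambda\}.$$
Given $\lambda>0$, put $k=N(\lambda)$ and choose orthonormal coordinates $x=(u,v)\in\mathbb R^k\times\mathbb R^{n-k}$ adapted to the eigenspaces of $S$. Then $A=\operatorname{diag}(A_1,A_2)$, with
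$$-\lambda|u|^2\le u^\top A_1u\le0,\qquad v^\top A_2v\le-\lambda|v|^2.\tag{4}$$
We write $f=(f_1,f_2)$ and $g=(g_1,g_2)$ accordingly.

Replacing $f$ by $f/L$ replaces $(L,\lambda,\gamma)$ by $(1,\lambda/L,L\gamma)$ and leaves LFs unchanged. We may therefore take $L=1$ in the existence proofs.

## IV. Converse Partially Quadratic LFs for Global Stability

Throughout this section $\varepsilon=e^{-\lambda^2/16}$. We begin with two preliminary results, neither of which assumes stability. The first gives a graph that is close to every history with a small residual. Its proof starts with a weighted estimate of the kind used for backward uniqueness [9].

**Lemma 2.** Let $L=1$ and $\lambda\ge50$. There is a $1$-Lipschitz map $\eta_0:\mathbb R^k\to\mathbb R^{n-k}$, with $\eta_0(0)=0$, such that every history $x=(u,v)$ with residual $d$ satisfies
$$\|v-\eta_0(u)\|\le\frac{3.5}{\lambda}\|d\|+\varepsilon\|x\|.\tag{5}$$
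If $g$ is linear then $\eta_0$ can be chosen linear.

*Proof.* Put $t_0=\lambda/4$ and, for a history $x$, define
$$E(x)=\frac6\lambda\int_{-\infty}^0e^{\lambda s/2}|d(s)|^2ds+\varepsilon^2\int_{-t_0}^{1-t_0}|x(s)|^2ds.$$
We first show that any two histories $x,x'$ satisfy
$$|v(0)-v'(0)|^2\le|u(0)-u'(0)|^2+E(x)+E(x').\tag{6}$$

Let $\xi(s)=e^{-Ks}(x(s)-x'(s))$. Since $e^{-Ks}$ is orthogonal and commutes with $S$, we have $|\dot\xi+S\xi|\le|\xi|+|d-d'|$. On $[-t_0,0]$ define
$$\varphi(s)=s^2+2t_0s,\qquad \chi(s)=\min\{1,s+t_0\},\qquad \zeta=\chi e^\varphi\xi.$$
Then
$$\dot\zeta+(S-\dot\varphi I)\zeta=\chi e^\varphi(\dot\xi+S\xi)+\dot\chi e^\varphi\xi.$$
Apply $4a^\top b\le|a+b|^2$ to the two terms on the left, and use $\ddot\varphi=2$. This gives
$$2\frac{d}{ds}\big[\zeta^\top(S-\dot\varphi I)\zeta\big]+4|\zeta|^2\le3|\zeta|^2+3e^{2\varphi}|d-d'|^2+3\dot\chi^2e^{2\varphi}|\xi|^2.$$
We have $e^{2\varphi}\le e^{\lambda s/2}$ on $[-t_0,0]$, and $e^{2\varphi}\le e^2\varepsilon^2$ wherever $\dot\chi\ne0$. Also $\zeta(-t_0)=0$, $\dot\varphi(0)=\lambda/2$ and $6e^2\le\lambda$. Integration therefore yields
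$$\xi(0)^\top(2S-\lambda I)\xi(0)\le\lambda\big(E(x)+E(x')\big).$$
By (4), the left side is at least $\lambda|v(0)-v'(0)|^2-\lambda|u(0)-u'(0)|^2$. This proves (6).

Let $\mathcal H$ be a Hilbert space with an orthonormal family $(\mathbf 1_x)$ indexed by all histories, and put $\iota(x)=\sqrt{E(x)}\,\mathbf 1_x$. By (6), the assignment
$$(u(0),\iota(x))\longmapsto v(0)\tag{7}$$
is a well defined $1$-Lipschitz map on a subset of $\mathbb R^k\oplus\mathcal H$. By Kirszbraun's theorem (Thm. 5 in the Appendix) it has a $1$-Lipschitz extension $\Psi$. Set $\eta_0(u)=\Psi(u,0)$. Then
$$|v(0)-\eta_0(u(0))|^2\le E(x),\tag{8}$$
and the zero history gives $\eta_0(0)=0$. Apply (8) to the histories $x(\cdot+t)$ and integrate over $t\le0$. We obtain
$$\|v-\eta_0(u)\|^2\le12\lambda^{-2}\|d\|^2+\varepsilon^2\|x\|^2,$$
which implies (5).

If $g$ is linear, then $E$ is a nonnegative quadratic form on the vector space of histories. In this case choose instead a linear map $\iota$ into a Hilbert space with $|\iota(x)|^2=E(x)$. By (6) with $x'=0$, the map (7) is a linear contraction on a subspace. Extend it by continuity, and by zero on the orthogonal complement. Then $\eta_0$ is linear and (8) still holds. ∎

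The graph of $\eta_0$ need not be close to invariant. We next replace it by an average of its images under the flow, whose invariance defect can be estimated.

**Lemma 3.** Let $L=1$ and $\lambda\ge50$. There are a $2$-Lipschitz map $\eta:\mathbb R^k\to\mathbb R^{n-k}$ with $\eta(0)=0$, and a continuous function $r$ with $0\le r(u)\le C|u|$, such that the following hold.

1. Along every path $u$ in $\mathbb R^k$, with $y=(u,\eta(u))$,
$$\big|\tfrac{d}{dt}\eta(u)-f_2(y)\big|\le2|\dot u-f_1(y)|+r(u).\tag{9}$$
2. For every history $x=(u,v)$ with residual $d$,
$$\|v-\eta(u)\|\le\mu,\qquad\|r(u)\|^2\le125\mu^2,\qquad\text{where }\ \mu=\tfrac17\|d\|+\varepsilon\|x\|.\tag{10}$$

If $g$ is linear, then $\eta$ can be chosen linear and $r^2$ a quadratic form.

*Proof.* We first show that, for $0\le s\le0.3$, the image of the graph of $\eta_0$ under $\phi_s$ is the graph of a $2$-Lipschitz map $\eta_s$ on $\mathbb R^k$.

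Let $\xi=(\xi_1,\xi_2)$ be the difference of two distinct solutions that start on the graph of $\eta_0$. Then $\dot\xi=A\xi+G$ with $|G|\le|\xi|$. By (4),
$$\tfrac d{dt}|\xi_1|\ge-\lambda|\xi_1|-|G_1|,\qquad\tfrac d{dt}|\xi_2|\le-\lambda|\xi_2|+|G_2|.$$
Hence the polar angle $\vartheta$ of the planar vector $(|\xi_1|,|\xi_2|)$ satisfies
$$\dot\vartheta\le\frac{|\xi_1||G_2|+|\xi_2||G_1|}{|\xi|^2}\le1.$$
Since $\vartheta(0)\le\pi/4$ and $\pi/4+0.3<\arctan2$, we get $|\xi_2(s)|\le2|\xi_1(s)|$. The first block of $u\mapsto\phi_s(u,\eta_0(u))$ is thus a bi-Lipschitz embedding of $\mathbb R^k$ into itself. Its image is closed, and it is open by invariance of domain, so the map is onto. This proves the claim. Clearly $\eta_s(0)=0$.

Write $y_s=(u,\eta_s(u))$. For $h>0$ with $s+h\le0.3$, the point $\phi_h(y_s)=y_s+hf(y_s)+O(h^2)$ lies on the graph of $\eta_{s+h}$. Therefore, for every $b\in\mathbb R^k$,
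$$|\eta_{s+h}(u+hb)-\eta_s(u)-hf_2(y_s)|\le2h|b-f_1(y_s)|+O(h^2),\tag{11}$$
uniformly in $s$ and for bounded $u$. In particular, $\eta_s(u)$ is locally Lipschitz in $(s,u)$.

Let $\langle\cdot\rangle$ denote the average over $s\in[0,\frac14]$, and define
$$\eta=\langle\eta_s\rangle,\qquad r=5\Big(\big\langle|\eta_s-\eta|^2\big\rangle+|\eta_{1/4}-\eta_0|^2\Big)^{1/2}.$$
These functions have the stated regularity, and the stated form when $g$ is linear.

To prove (9), average (11) with $b=\dot u$. A shift of the integration variable gives
$$\langle\eta_{s+h}(u+hb)\rangle=\eta(u+hb)+4h\big(\eta_{1/4}(u)-\eta_0(u)\big)+o(h).$$
Put $\delta=\langle|\eta_s(u)-\eta(u)|\rangle$. The linear part of $f$ is block diagonal and commutes with averaging, so
$$|\langle f_2(y_s)\rangle-f_2(y)|\le\delta,\qquad\langle|b-f_1(y_s)|\rangle\le|b-f_1(y)|+\delta.$$
Dividing by $h$ and letting $h\downarrow0$, we bound the left side of (9) by
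$$2|\dot u-f_1(y)|+3\delta+4|\eta_{1/4}(u)-\eta_0(u)|.$$
By the Cauchy–Schwarz inequality, the last two terms add up to at most $r(u)$.

To prove (10), let $w_s(t)=v(t)-\eta_s(u(t))$. Fix $t'$ and consider the path $\omega(s)=w_s(t'+s)$. By (11),
$$|\dot\omega-A_2\omega|\le(|\omega|+|d|)+2(|\omega|+|d|),$$
where $d$ is evaluated at $t'+s$. Thus $\frac d{ds}|\omega|\le-(\lambda-3)|\omega|+3|d|$, and
$$|w_s(t)|\le|w_0(t-s)|+3\int_{-\infty}^te^{-(\lambda-3)(t-t'')}|d(t'')|\,dt''.$$
By (5) and Young's convolution inequality,
$$\|w_s\|\le\Big(\frac{3.5}\lambda+\frac3{\lambda-3}\Big)\|d\|+\varepsilon\|x\|\le\mu.$$
Finally,
$$v-\eta(u)=\langle w_s\rangle,\qquad\langle|\eta_s(u)-\eta(u)|^2\rangle\le\langle|w_s|^2\rangle,\qquad\eta_{1/4}(u)-\eta_0(u)=w_0-w_{1/4}.$$
Hence $\|v-\eta(u)\|\le\mu$ and $\|r(u)\|^2\le25(\mu^2+4\mu^2)$. ∎

The next theorem takes the place of the Center Manifold Theorem. It gives one partially quadratic function that controls both the distance from a solution to the graph of $\eta$ and the residual of its projection onto that graph.

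**Theorem 1 (A partially quadratic dissipation inequality).** Suppose Assumption 1 holds with $L=1$. Let $\lambda\ge50$ and $k=N(\lambda)$. There are a $2$-Lipschitz map $\eta$ with $\eta(0)=0$ and a function $W_0\in\mathcal Q$ on $\mathbb R^k$ such that
$$D(u,v)=W_0(u)+|v-\eta(u)|^2$$
satisfies, along every solution $x=(u,v)$ of (2) and with $y=(u,\eta(u))$,
$$\tfrac d{dt}D(x)\le-\lambda|x-y|^2-\tfrac14|\dot y-f(y)|^2+360\,\varepsilon^2|y|^2.\tag{12}$$
If $g$ is linear, then $\eta$ can be chosen linear and $W_0$ a quadratic form.

*Proof.* Take $\eta$ and $r$ from Lemma 3. Let $u$ be an arbitrary history in $\mathbb R^k$, and put $y=(u,\eta(u))$ and $a=\dot u-f_1(y)$. Let $v$ be the history that solves $\dot v=f_2(u,v)$. The residual of $x=(u,v)$ is $d=(a+g_1(y)-g_1(x),\,0)$. By (10),
$$\|d\|\le\|a\|+\mu,\qquad\|x\|\le\|y\|+\mu.$$
Substitute these bounds into the definition of $\mu$. Since $\frac17+\varepsilon\le\frac16$, we get $\mu\le\frac65\big(\frac17\|a\|+\varepsilon\|y\|\big)$. Using (10) again,
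$$\|r(u)\|^2\le8\|a\|^2+360\,\varepsilon^2\|y\|^2.$$
This inequality involves only the history $u$. Lemma 5 in the Appendix therefore gives $W_0\in\mathcal Q$ such that, along every path in $\mathbb R^k$,
$$\tfrac d{dt}W_0(u)\le8|a|^2-r(u)^2+360\,\varepsilon^2|y|^2.\tag{13}$$
It is a quadratic form when $g$ is linear.

Now let $x$ solve (2), and put $w=v-\eta(u)$. Then $|a|\le|w|$, and (9) gives
$$|\dot w-A_2w|\le3|w|+r(u),\qquad|\dot y-f(y)|\le3|w|+r(u).$$
The first bound implies
$$\tfrac d{dt}|w|^2\le-(2\lambda-6)|w|^2+2|w|r\le-(2\lambda-8)|w|^2+\tfrac12r^2.$$
The second implies $\frac14|\dot y-f(y)|^2\le\frac92|w|^2+\frac12r^2$. Adding both to (13) proves (12), because $2\lambda-20.5\ge\lambda$. ∎

We can now prove the main existence result.

**Theorem 2 (Existence of global partially quadratic LFs).** Suppose Assumption 1 holds and the ODE (2) is globally exponentially stable with gain $\gamma$. Let
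$$\lambda\ge5L\sqrt{\max\{100,\log(L\gamma)\}},\qquad k=N(\lambda).\tag{14}$$
Then (2) has an exponential LF of the form
$$V(u,v)=W(u)+|v-\eta(u)|^2,\qquad u\in\mathbb R^k,\tag{15}$$
where $W\in\mathcal Q$ and $\eta$ is $2$-Lipschitz with $\eta(0)=0$. This is the form (1) with $J=W+|\eta|^2$, $H=-2\eta$ and $P=I$. If $g$ is linear, then $\eta$ can be chosen linear and $W$ a quadratic form.

*Proof.* Take $L=1$. By the definition of $\gamma$ and Lemma 5, there is $U\in\mathcal Q$ on $\mathbb R^n$ such that, along every path $y$,
$$\tfrac d{dt}U(y)\le\gamma^2|\dot y-f(y)|^2-|y|^2.$$
It is a quadratic form when $g$ is linear. With $D$ and $\eta$ from Thm. 1, set
$$V(u,v)=D(u,v)+\frac{U(u,\eta(u))}{4\gamma^2}.$$
This function has the form (15) and satisfies $0\le V(x)\le C|x|^2$. By (14),
$$\tfrac18\lambda^2=\tfrac2{25}\lambda^2+\tfrac9{200}\lambda^2\ge2\log\gamma+112,$$
so $360\varepsilon^2\le1/(8\gamma^2)$. It follows from (12) that
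$$\tfrac d{dt}V(x)\le-\lambda|x-y|^2-\frac{|y|^2}{8\gamma^2}\le-c|x|^2.$$
Finally, $|f(x)|\le C|x|$ gives $|\phi_t(x)|\ge e^{-Ct}|x|$. Since $V\ge0$, we conclude that
$$V(x)\ge c\int_0^\infty|\phi_t(x)|^2dt\ge c'|x|^2.\qquad∎$$

Thus $\lambda=50L$ suffices whenever $L\gamma\le e^{100}$. By Lemma 1, one may also replace $\log(L\gamma)$ in (14) by $2LT$, for any halving time $T$.

Thm. 1 assumes no stability, so it applies to other certificates too, such as the auxiliary functions that bound long-time averages [13]. These can be made partially quadratic with an error of order $e^{-\lambda^2/16}$.

**Corollary 1.** Under the hypotheses of Thm. 1, let $U\in C^1(\mathbb R^n)$ and $\psi$ be $1$-Lipschitz functions with $\nabla U^\top f\le\psi$ on $\mathbb R^n$. Then there is a locally Lipschitz $k$-partially quadratic $V$ such that, along all solutions,
$$\tfrac d{dt}V(x)\le\psi(x)+e^{-\lambda^2/16}\big(2+1800|x|^2\big).$$

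*Proof.* Take $V=U(y)+D/\varepsilon$. We have $\frac d{dt}U(y)\le\psi(x)+|x-y|+|\dot y-f(y)|$. Add (12) divided by $\varepsilon$, complete the two squares, and use $|y|^2\le5|x|^2$. ∎

*An illustrative example.* Thm. 2 fails if the cross term $v^\top H(u)$ is dropped. Let $A=-\operatorname{diag}(1,\dots,n)$ with $n\ge2$, and choose a linear $g$ so that (2) reads
$$\dot x_1=\frac{x_1}{2n}-x_n,\qquad\dot x_n=x_1-nx_n,\qquad\dot x_j=-jx_j\quad(1<j<n).$$
We may take $L=2$. The coupled block has characteristic polynomial $s^2+(n-\frac1{2n})s+\frac12$, so it is stable. The squared norm of its resolvent at $s=i\omega$ is at most $(2\omega^2+2n^2)/(\omega^2+\frac14)$. Hence $\gamma\le3n$, and Thm. 2 gives $k=O(\sqrt{\log n})$.

Now let $V$ be a positive definite $C^1$ function that depends only on $u=(x_1,\dots,x_k)$ and $|v|^2$, where $k<n$. On the $x_1$-axis we have $\partial_nV=0$, so $\nabla V^\top f=\frac{x_1}{2n}\partial_1V$ there. This is positive at some point of the axis. Such LFs therefore need $k=n\ge\gamma/3$.

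## V. A Lower Bound on the Number of Non-Quadratic Variables

We now show that the factor $\sqrt{\log\gamma}$ is necessary. In this section all constants $C$ are absolute.

The obstruction is the following. If a LF is quadratic in a direction $\nu$, then its square root is Lipschitz in that direction. This limits how far apart two solutions can be driven, along $\nu$, by jumps along $\nu$. We will construct an ODE that breaks this limit for all $\nu$ in a large subspace. We start with a linear time-varying version.

**Lemma 4.** Let $M\ge2$ be an integer, and let $Q$ be an $m\times m$ diagonal matrix whose set of diagonal entries is $\{2,\dots,M\}$. Choose unit vectors $b_j$ with $Qb_j=jb_j$. Put $G=\{b_2,b_M\}^\perp$ and $T_1=M^2+2M$.

There are finitely many smooth matrix functions $B_i(t)$, vanishing outside $[0,T_1]$, with $|B_i|\le C$ and $|\dot B_i|\le CM$, that have the following property. For each unit vector $\nu\in G$ there is an index $i$ such that
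$$\dot q=(-Q+B_i(t))q\tag{16}$$
can be driven from rest to $q(T_1)=10\nu$ by finitely many jumps $c_j\nu$ at times in $[0,T_1)$, with $\sum_j|c_j|\le2$.

*Proof.* Call a nonzero solution of $\dot z=-Qz$ *free*. Its norm decays at a logarithmic rate between $2$ and $M$.

Suppose that $z,z'$ are free and orthogonal at all times, that $\frac d{dt}\log(|z|/|z'|)\le1$, and that $|z(t')|=|z'(t')|$. We *hand over* from $z$ to $z'$ on $[t'-1,t'+1]$ by setting
$$\xi(t)=\big(1-\sigma(t-t')\big)z(t)+\sigma(t-t'+1)z'(t).$$
On the first half of this interval $|z'|\le3|z|\le3|\xi|$. On the second half $|z|\le3|z'|\le3|\xi|$. Consequently
$$|\dot\xi+Q\xi|\le C|\xi|,\qquad|\dot\xi|+\big|\tfrac d{dt}(\dot\xi+Q\xi)\big|\le CM|\xi|.\tag{17}$$

Fix a unit vector $\nu_0\in G$, and note that $G$ is invariant under $Q$. Build a path $\xi$ on $[0,T_1]$ as follows.

1. Hand over from $e^{-Qt}\nu_0$ to a free solution along $b_2$.
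2. Follow that solution for time $M^2$.
3. Hand over successively to free solutions along $b_3,\dots,b_M$.
4. Hand over to a positive multiple of $e^{-Q(t-T_1)}\nu_0$.

There are $M$ handovers. Each is admissible, because the new decay rate exceeds the old one by at most $1$. We obtain $\xi(0)=\nu_0$ and $\xi(T_1)=\kappa\nu_0$, with $e^{-4M^2}\le\kappa\le1$. Multiply $\xi(t)$ by $(10/\kappa)^{\sigma((t-2)/M^2)}$. Then $\xi(T_1)=10\nu_0$, and (17) still holds with a larger absolute constant.

Set $B=(\dot\xi+Q\xi)\xi^\top/|\xi|^2$ on $[0,T_1]$ and $B=0$ elsewhere. This function is smooth and satisfies the required bounds by (17). The fundamental matrix $\Phi$ of $\dot q=(-Q+B)q$, with $\Phi(0)=I$, satisfies $\Phi(T_1)\nu_0=10\nu_0$.

Choose times $0<t_1<\dots<t_m<T_1$. We may assume that the vectors $\Phi(t_j)^{-1}\nu_0$ form a basis. Indeed, bases are dense among $m$-tuples of vectors, so this can be achieved by replacing $\Phi$ by $\Phi Z$, where $Z(t)$ is smooth, equals $I$ outside $(0,T_1)$, and is arbitrarily close to $I$ in $C^2$. This leaves $\Phi(T_1)$ unchanged and changes $B$ arbitrarily little in $C^1$.

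For $\nu$ near $\nu_0$, the equation
$$\Phi(T_1)\Big(\nu+\sum_{j=1}^mc_j\Phi(t_j)^{-1}\nu\Big)=10\nu$$
now has a unique solution $(c_j)$, which tends to $0$ as $\nu\to\nu_0$. With the additional jump $c_0=1$ at time $0$, the function $B$ works for all $\nu$ in a neighborhood of $\nu_0$. Finitely many such neighborhoods cover the unit sphere of $G$. ∎

**Theorem 3 (Lower bound in all linear coordinates).** There is an absolute constant $C_0\ge1$ with the following property. Let $A=-\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, where $0\le\lambda_1\le1$ and $0\le\lambda_{j+1}-\lambda_j\le1$. For every $\Lambda\ge1$ there is a smooth $C_0$-Lipschitz map $g$, with $g(0)=0$, such that

- the ODE (2) is globally exponentially stable and has a halving time at most $C_0\Lambda^2$;
- every $k$-partially quadratic weak LF of (2) has $k\ge N(\Lambda)-4$.

*Proof.* Put $N=N(\Lambda)$. If $N\le4$, take $g(x)=-x$. Otherwise let $p=(x_1,x_2)$ and $q=(x_3,\dots,x_N)$. The remaining variables are left uncoupled. They decay at rate at least $1$, and we omit them.

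By including in $g$ a diagonal linear term of norm at most $2$, we may change $\lambda_1,\lambda_2$ to $1$, and change $\lambda_j$ to $\lfloor\lambda_j-\lambda_3\rfloor+2$ for $3\le j\le N$. The linear part for $q$ is then $-Q$, with $Q$ as in Lemma 4 and $M\le\Lambda+2$. Take $G$, $T_1$ and $B_i$ from that lemma.

*The vector field.* Let $\tau=C_1M^2\ge T_1$, where $C_1$ is a large absolute constant to be fixed below. Choose large numbers $\ell_i$, at distance at least $2$ from each other. For $p\ne0$ write $p=e^\rho(\cos\theta,\sin\theta)$ with $\theta\in(-\pi,\pi]$, and let $p^\perp=(-p_2,p_1)$.

Put $\chi(s)=\sigma(2-2s)$, so that $\chi=1$ for $s\le\frac12$ and $\chi=0$ for $s\ge1$, including $s=\infty$. Fix a smooth function $\alpha_0$ with values in $[0,1]$ that equals $1$ on $[0,2]$ and vanishes outside $(-1,3)$. With $\omega=1-\chi(|(p,q)|)$, define
$$\alpha=\omega\,\alpha_0(\theta)\,\chi\Big(\frac{|q|}{|p|}\Big),\qquad\beta=\omega\,\chi\Big(\frac{\tau^2|q|}{|p|}\Big),\qquad\psi=\omega\,|q|\,\chi\Big(\frac{|p|}{|q|}\Big),$$
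$$B(p)=\sum_i\chi\big(|\rho-\tau\theta-\ell_i|\big)\,B_i(\tau\theta-\tau).$$
The ODE is
$$\dot p=-p+\alpha\Big(2p+\frac{p^\perp}\tau\Big)+\psi\,(1,0)^\top,\qquad\dot q=-Qq+\beta B(p)q.\tag{18}$$

The cutoffs make the right side smooth. The terms containing $\alpha$ and $\psi$ have derivatives bounded by an absolute constant. At most one summand of $B(p)$ is nonzero at a given point, so $|B(p)|\le C$ and $|\nabla B(p)|\le C\tau M/|p|$. On the support of $\beta$ we have $|q|\le|p|/\tau^2$. Hence $|q||\nabla\beta|\le C$ and $|q||\nabla B|\le CM/\tau\le C$ there. Thus $g$ is Lipschitz with an absolute constant.

*Stability.* Where $|q|=|p|\ne0$ we have $\alpha=\beta=\psi=0$, and $|q|$ decays strictly faster than $|p|$. The cone $\mathcal K=\{|q|\le|p|\}$ is therefore forward invariant. Outside $\mathcal K$ we have $\dot q=-Qq$ and $|x|\le\sqrt2|q|$. In $\mathcal K\setminus\{0\}$ we have $|x|\le\sqrt2|p|$ and
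$$\dot\rho=2\alpha-1,\qquad\dot\theta=\alpha/\tau.$$
Since $\alpha=0$ for $\theta\notin(-1,3)$, it follows that $\int\alpha\,dt\le4\tau$. Combining the two regions gives
$$|\phi_t(x)|\le\sqrt2\,e^{8\tau-t}|x|.$$
So the ODE is globally exponentially stable, and $8\tau+2\le C\Lambda^2$ is a halving time.

*An excursion.* Fix a unit vector $\nu\in G$, and let $i$ be the index given by Lemma 4. Consider the solution starting at $(p,q)=(0,h\nu)$, with $h>0$.

For the moment set $\omega=1$ and $B=0$, which makes (18) positively homogeneous. Up to time $t'=1/(4M)$ we have $\frac34h\le|q|\le h$, $|p|\le h/8$ and $\dot p=-p+|q|(1,0)^\top$. Hence $\theta(t')=0$ and $|p(t')|\ge h/(8M)$.

The angle stays at $0$ until the solution enters $\mathcal K$, so $\dot\rho\ge2\alpha-1$ for all $t\ge t'$. In particular $|q|/|p|\le8Me^{-(t-t')}$. After time $t'+\log(16M)$ we therefore have $\alpha=1$ for as long as $\theta\le2$. Thus $\theta$ first reaches $1$ at a time $t_*\le t'+\log(16M)+\tau$, and $\int_{t'}^{t_*}\alpha\,dt=\tau$. It follows that
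$$|p(t_*)|\ge\frac{he^\tau}{128M^2},\qquad|q(t_*)|\le h.\tag{19}$$

By homogeneity we can choose $h$ so that $\rho(t_*)=\tau+\ell_i$. The time $t_*$ and the growth rate of $|x|$ are bounded independently of $\nu$. So if all the $\ell_i$ are large enough, then $|x|\ge1$ on $[0,t_*]$. Also $B(p)=0$ for $\theta\le1$. The path just described is therefore a solution of the actual ODE (18) on $[0,t_*]$.

Continue this solution for a further time $T_1$ in two ways: once without jumps, and once with the jumps $hc_j\nu$ of Lemma 4. The corresponding solutions of (16), started from $q(t_*)$, have norm at most $3he^{CT_1}$. Since $T_1\le2M^2$, by (19) we can fix $C_1$ so that this is at most $|p(t_*)|/(2\tau^2)$. Then, for both continuations, at time $t_*+s$ with $0\le s\le T_1$,
$$\alpha=\beta=1,\qquad\psi=0,\qquad\rho=\tau+\ell_i+s,\qquad\theta=1+s/\tau,\qquad B(p)=B_i(s).$$
Both continuations have the same $p$ component, and their $q$ components solve (16). Identifying $\nu$ with $(0,\nu)$, their endpoints $x^-$ (without jumps) and $x^+$ (with jumps) satisfy
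$$x^+-x^-=10h\nu.\tag{20}$$

*The contradiction.* Suppose $V$ is a $k$-partially quadratic weak LF with $k<N-4$. Its quadratic directions form a subspace of dimension $n-k$, while $\dim G\ge N-4$. Hence some unit vector $\nu\in G$ is a quadratic direction:
$$V(x+s\nu)=V(x)+s\,l(x)+\kappa s^2\qquad\text{for all }x\text{ and }s,$$
with $\kappa$ independent of $x$. Positive definiteness gives $l(0)=0$ and $\kappa>0$. Rescale $V$ so that $\kappa=1$.

Since $V\ge0$, its restriction to any line in direction $\nu$ has the form $(s-s_0)^2+s_1^2$. Therefore
$$\Big|\sqrt{V(x+s\nu)}-\sqrt{V(x)}\Big|\le|s|\le\sqrt{V(x+s\nu)}+\sqrt{V(x)}.\tag{21}$$
The excursion starts where $\sqrt V=h$. The flow does not increase $\sqrt V$, and by (21) the jumps increase it by at most $2h$ in total. Thus $\sqrt{V(x^-)}\le h$ and $\sqrt{V(x^+)}\le3h$. Now (20) and (21) give $10h\le4h$, a contradiction. ∎

Combining the two theorems determines the worst-case number of non-quadratic variables.

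**Corollary 2.** Let $A$ be as in Thm. 3 and let $L\ge C_0$. Let $k(\Gamma)$ be the least $k$ such that every globally exponentially stable ODE (2), with $L$-Lipschitz $g$ and gain at most $\Gamma$, has a $k$-partially quadratic exponential LF. For all $\Gamma$ larger than a constant depending only on $L$,
$$N\Big(\frac{\sqrt{\log\Gamma}}{2C_0}\Big)-4\ \le\ k(\Gamma)\ \le\ N\big(6L\sqrt{\log\Gamma}\big).$$

*Proof.* The upper bound follows from Thm. 2. For the lower bound, apply Thm. 3 with $\Lambda=\sqrt{\log\Gamma}/(2C_0)$. By Lemma 1, the resulting ODE has $\log\gamma\le2C_0^2\Lambda^2\le\log\Gamma$. ∎

Taking $\Lambda>\lambda_n$ in Thm. 3 gives globally exponentially stable ODEs that need $k\ge n-4$. So, for such $A$ and $L$, no useful bound on $k$ can depend on $A$ and $L$ alone.

## VI. Using SOS to Certify Stability on a Ball

For polynomial vector fields, requiring $J$ and $H$ to be polynomials and the Lyapunov inequalities to have SOS certificates does not raise the bound on $k$. The approximation step below follows the idea of [11].

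**Theorem 4 (Existence of SOS partially quadratic LFs).** Suppose the hypotheses of Thm. 2 hold, with $k$ given by (14), and suppose $f$ coincides on $B_R$ with a polynomial vector field $\tilde f$. Then there are polynomials $J,H$ in $u\in\mathbb R^k$, a number $\kappa>0$ and SOS polynomials $s_1,\dots,s_4$ such that $V=J(u)+v^\top H(u)+|v|^2$ satisfies $V(0)=0$ and
$$\begin{aligned}V-\kappa|x|^2&=s_1+s_2\,(R^2-|x|^2),\\-\nabla V^\top\tilde f-\kappa|x|^2&=s_3+s_4\,(R^2-|x|^2).\end{aligned}\tag{22}$$

*Proof.* Take $L=1$. By Thm. 6 in the Appendix, it suffices to find a polynomial $V$ of the stated form with $V(0)=0$ and
$$V\ge c|x|^2,\qquad\nabla V^\top f\le-c|x|^2\tag{23}$$
on $B_R$. Let $V_1$ be the LF from Thm. 2. It satisfies (23) wherever it is differentiable, hence for almost every $u$ and all $v$.

We first treat a neighborhood of $\{u=0\}$. The linearization of (2) satisfies Assumption 1 with the same $A$ and $L$. Its gain is at most $\gamma$, as is seen by applying the definition of $\gamma$ to the histories $\delta x$ and letting $\delta\to0$. By the linear case of Thm. 2, the linearization has a quadratic exponential LF
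$$V_0=W^0(u)+|v-\eta^0u|^2,\qquad|\eta^0|\le2.$$
For the nonlinear ODE, $V_0$ satisfies (23) near the origin. At points $(0,v)$ we also have
$$\nabla V_0^\top f=2v^\top(A_2v+g_2-\eta^0g_1)\le-2(\lambda-3)|v|^2.$$
By compactness, $V_0$ satisfies (23) on $B_{2R}\cap\{|u|\le\rho_0\}$ for some $\rho_0>0$.

Next we join $V_0$ to $V_1$. Let $\chi(u)=\sigma(\delta\log(\rho_0/|u|))$. This function equals $1$ near $u=0$, vanishes for $|u|\ge\rho_0$, and satisfies $|u||\nabla\chi|\le C\delta$. Put $V_2=\chi V_0+(1-\chi)V_1$. The terms $|v|^2$ cancel in $V_0-V_1$, so $|V_0-V_1|\le C|u||x|$. Hence
$$|(V_0-V_1)\nabla\chi^\top f_1|\le C\delta|x|^2.$$
For small $\delta$, the function $V_2$ therefore satisfies (23) on $B_{2R}$ for almost every $u$. It has the form (1) with $P=I$.

The difference $V_2-V_0$ is affine in $v$ and vanishes on a slab $|u|\le2\rho_1$, for some $\rho_1>0$. Mollify it in $u$ at a scale $h<\min\{\rho_1,R\}$, and add $V_0$ to obtain a smooth function $V_3$ of the same form. For $|u|\le\rho_1$ we have $V_3=V_0$. On the rest of $B_R$ we have $|x|\ge\rho_1$. There, $V_3$ and $\nabla V_3^\top f$ differ by $O(h)$ from the mollifications of $V_2$ and $\nabla V_2^\top f$, because $f$ is Lipschitz and $\nabla V_2$ is bounded on $B_{2R}$. Thus $V_3$ satisfies (23) on $B_R$ for small $h$.

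Finally, approximate the functions $J,H$ of $V_3$ in $C^2$ on $\{|u|\le R\}$ by polynomials with the same values and first derivatives at $0$. The resulting change $\Delta$ in $V_3$ satisfies $|\Delta|\le\delta'|x|^2$ and $|\nabla\Delta|\le\delta'|x|$ on $B_R$, with $\delta'$ arbitrarily small. Hence (23) is preserved, with a smaller $c$. ∎

A nonlinear polynomial $g$ is not globally Lipschitz, so it must first be modified outside $B_R$. For instance, suppose that $g$ is $L$-Lipschitz on $B_R$, that $x^\top f(x)<0$ for $|x|=R$, that the linearization is Hurwitz, and that all solutions starting in $B_R$ tend to $0$. For $|x|>R$, replace $g(x)$ by $\frac{|x|}Rg(Rx/|x|)$. The new map is $2L$-Lipschitz, and $x^\top f(x)\le-c|x|^2$ outside $B_R$. The modified ODE is globally exponentially stable, and Thm. 4 applies with its gain.

Thm. 4 gives no degree bound, and the multipliers in (22) may depend on all $n$ variables. See [14] for limits on the degree and global existence of polynomial LFs.

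## VII. Conclusion

For globally Lipschitz perturbations of normal dissipative linear systems, global exponential stability can be certified by a LF that is quadratic in every mode whose decay rate exceeds a threshold of order $L\sqrt{\log(L\gamma)}$, or $50L$ if that is larger. An averaged graph and a storage function replace the center manifold used in the local theory. For symmetric linear parts with a slow first mode and small spectral gaps, this order cannot be improved by any linear change of coordinates. Two cases remain open: nonlinearities that lose derivatives, as in the Navier–Stokes equations, and bounds on $k$ for equilibria that are globally asymptotically stable but not exponentially stable.

## Appendix

The following lemma is the required supply construction of Willems [10].

**Lemma 5.** Let $F:\mathbb R^m\to\mathbb R^m$ and $q:\mathbb R^m\to\mathbb R$ be continuous, with $|F(u)|\le C|u|$ and $|q(u)|\le C|u|^2$. Let $b>0$ and
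$$\ell(u,\dot u)=b|\dot u-F(u)|^2+q(u).$$
Suppose that $I(u):=\int_{-\infty}^0\ell(u,\dot u)\,dt\ge0$ for every history $u$. Then there is $W\in\mathcal Q$ such that $\frac d{dt}W(u)\le\ell(u,\dot u)$ along every path. If $F$ is linear and $q$ is a quadratic form, then $W$ can be chosen to be a quadratic form.

*Proof.* Let $W(u_0)$ be the infimum of $I(u)$ over histories with $u(0)=u_0$. Then $0\le W<\infty$ and $W(0)=0$. Appending a path to a history gives
$$W(u(t))-W(u(s))\le\int_s^t\ell(u,\dot u)\qquad\text{for }s\le t.$$
Join two distinct points $u,u'$ by a straight segment traversed at speed $\rho=|u|+|u'|$. This takes time $|u-u'|/\rho$, and $\ell\le C\rho^2$ along it. Using both orientations, we get $|W(u)-W(u')|\le C\rho|u-u'|$. Hence $W\in\mathcal Q$, and the integral inequality can be differentiated.

In the linear case $I$ is a quadratic form on the vector space of histories, so it satisfies the parallelogram identity. The map $(u,u')\mapsto(u+u',u-u')$ is a bijection on pairs of histories. Taking infima shows that $W$ also satisfies the parallelogram identity. Being continuous, $W$ is a quadratic form. ∎

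**Theorem 5 (Kirszbraun's theorem in Hilbert spaces [15]).** Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, not necessarily separable. Every $1$-Lipschitz map from a subset of $\mathcal H_1$ to $\mathcal H_2$ has a $1$-Lipschitz extension to $\mathcal H_1$.

**Theorem 6 (Scheiderer [16]; see also Marshall [17]).** Let $p$ be a polynomial that is nonnegative on $B_R$. Suppose that $p$ has finitely many zeros in $B_R$, that they all lie in the interior, and that the Hessian of $p$ is positive definite at each of them. Then $p=s+s'(R^2-|x|^2)$ for some SOS polynomials $s,s'$.
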